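# Repeated Rounding on Unrelated Machines: Logarithmic Cumulative Error against an Oblivious Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that scheduling instances arrive one after another on the same $m$ unrelated machines, and that each must receive a 2-approximation for makespan. Kumar, Marathe, Parthasarathy & Srinivasan showed that after $O(\epsilon^{-2}\log m)$ executions, every machine has average normalized load at most $1+\epsilon$ with high probability. We ask whether the rounding errors have to add up like a random walk, as this rate suggests. They do not, provided the sequence of instances is independent of the algorithm's random choices. For such sequences we give an online algorithm that keeps the factor 2 in every execution and, with high probability, has cumulative error $O(\log(mN))$ after $N$ executions. Thus $O(\epsilon^{-1}\log(m/\epsilon))$ executions suffice. The method also gives logarithmic cumulative error for the rounding theorem of Karp *et al.* and for bounded-degree spanning trees and matroid bases, with their additive guarantees unchanged, and for iterated rounding schemes with constant slack. It runs in expected polynomial time in the real-number model. Measured against the fractional loads, the error can be forced to reach $\Omega(\sqrt{\log N})$ within $N$ executions, and $\Omega(\sqrt N)$ if the instances may depend on earlier schedules.

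## 1 Introduction

In scheduling on *unrelated parallel machines*, job $j$ takes time $p_{i,j}$ on machine $i$, and the *makespan* is the largest machine load. Lenstra, Shmoys & Tardos [14] round a fractional schedule whose loads and processing times are at most $T$ to an integral schedule of makespan at most $2T$. Some machines may thus receive nearly twice their share. If the same $m$ machines are used every day, we would like this burden to even out.

Kumar, Marathe, Parthasarathy & Srinivasan [13, Section 7] call this *convergence to fairness*. Their algorithm SchedRound always meets the bound $2T$, and preserves every load in expectation. After $N$ independent executions, each machine's total excess is therefore $O(\sqrt{N\log m})$ with high probability, where each day's excess is measured in units of that day's $T$. They obtain the same two properties for the rounding theorem of Karp *et al.* [10].

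We ask whether the factor $\sqrt N$ is needed. *Can later executions cancel the errors of earlier ones, when every execution must meet its own worst-case guarantee and future instances are unknown?*

Each half of this requirement has been studied separately. Bansal [4] combines the guarantees of iterated rounding with concentration inside a single execution, at the price of some slack. Cancellation over time is the subject of the carpool problem [2, 6] and of online vector balancing [3, 15, 12, 1]. There, $N$ vectors of length at most 1 can be signed online so that all prefix sums have coordinates $O(\sqrt{\log N})$ [12, 1]. Those algorithms, however, must be free to give each vector either sign. If the vectors are single jobs, the guarantee for an individual execution is lost. If a vector is the difference of two entire schedules, its length can be of order $\sqrt m$. We give a way to couple whole executions of an iterated rounding algorithm so that their errors telescope.

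Our model is as follows. Execution $k$ presents a matrix $A_k$ with $m$ rows and a fractional solution $x_k$. We must output an integral solution $X_k$ before seeing the next instance. The *cumulative error* is
$$S_N=\sum_{k\le N}A_k(X_k-x_k).$$
The sequence of instances is *oblivious* if it is fixed before the algorithm makes its random choices. All our upper bounds on $S_N$ assume this. The algorithm is given a failure probability $\eta\in(0,1/2]$, but not the number of executions. Running times count exact real arithmetic, square roots and Gaussian samples at unit cost. We obtain the following results.

(i) **Faster convergence to fairness.** Every schedule is a 2-approximation. With probability $1-\eta$, for all $N$, every machine has average normalized load at most $1+O(\log(mN/\eta)/N)$. The bound in [13] is $1+O(\sqrt{(\log m)/N})$.

(ii) **Column-sparse systems and bounded-degree bases.** Result (i) is a case of a theorem about matroid bases and non-negative matrices with column sums at most $t$. In each execution, each row exceeds its fractional value by less than $t$, and $\mathbf E[X_k]=x_k$. With probability $1-\eta$, we have $\|S_N\|_\infty=O(t\log(mN/\eta))$ for all $N$. This covers the theorem of Karp *et al.* It also covers spanning trees that exceed their degree bounds by at most one [19] and the matroid version of [11], with costs preserved in expectation.

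(iii) **Iterated rounding with slack.** Consider any scheme on a fixed set of variables that always leaves a $\delta$ fraction of the dimensions free, as in [4]. It can be repeated so that any fixed linear function of unit norm has cumulative error $O(\delta^{-1/2})$ times a logarithm, with high probability. The algorithm need not know the function.

(iv) **Limits.** Relative to the fractional loads, no coupling of the executions of SchedRound or of the Shmoys–Tardos rounding [18] beats $\sqrt N$ for $N\le m/2$. On two machines, an adaptive adversary forces error $\Omega(\sqrt N)$ on every algorithm, and an oblivious one forces $\Omega(\sqrt{\log N})$ at some time up to $N$. We match the last bound if each makespan may be $3T$. For makespan $2T$, our upper bound is the square of this lower bound when $m\le N$, and we do not close that gap.

**Our approach in brief.** We keep a *register* $R\in\mathbb R^m$ whose distribution is Gaussian. An execution rounds by a random walk, and draws the Gaussian noise for each step out of the register. It moves along the component of the noise that lies in the permitted subspace, reverses the sign of that component, and puts the noise back. This reflection preserves the distribution of $R$, while changing its value by $-2$ times the error of the step. The errors of all executions therefore sum to about half the difference of two Gaussian vectors.

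The difficulty is that the register holds a limited amount of variance, whereas an execution makes many steps in subspaces that depend on the earlier steps. We give each row its own *clock*, which counts the variance it has drawn. A scaling lemma sets the speeds of the clocks so that each row makes progress in proportion to what it draws. Every clock then stops at a time with an exponential tail. For (i) and (ii) this needs no slack, because a row's claim on the available dimensions can be weighted by how far it can still rise.

Several ingredients have earlier sources. A stationary Gaussian state was used by Liu, Sah & Sawhney [15] to sign individual vectors. The fact that a martingale with bounded quadratic variation is an average of two Gaussians goes back to Maurey; see [9]. Our walk, including its symmetrically shortened steps, is modeled on [4]. The scaling procedure resembles the leverage-score reweighting of [8], and the dimension count in Section 4 follows [10, 5].

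Section 2 presents the walk, and Section 3 couples its executions. Sections 4 and 5 give the applications, Section 6 gives the limits, and Section 7 concludes. Two proofs are deferred to the Appendix.

## 2 The Rounding Algorithm for One Execution

### 2.1 Rules

Let $Q\subseteq\mathbb R^n$ be a polytope, and let $A\in\mathbb R^{m\times n}$. For $x\in Q$, let $L(x)$ be the space of directions of the smallest face containing $x$, and let $f(x)=\dim L(x)$.

A *rule* assigns to each non-vertex $x\in Q$ a nonzero subspace $W(x)\subseteq L(x)$ and weights $e_1(x),\dots,e_m(x)\ge0$. For $K\ge1$, the rule is *$K$-bounded* if it has the following two properties.

**(R1)** $\sum_i e_i(x)\le\dim W(x)$. If $e_i(x)=0$, then $(Ar)_i=0$ for all $r\in W(x)$.

**(R2)** There are functions $\phi_i:Q\to[0,K]$ such that whenever $r\in W(x)$ and $x\pm r\in Q$,
$$\phi_i(x+r)+\phi_i(x-r)\le2\phi_i(x)-\frac{(Ar)_i^2}{e_i(x)}.$$
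The last term is read as zero when $e_i(x)=0$.

All these objects are assumed measurable. The subspace may also depend on the earlier steps of the same execution, since our proofs only use (R1) and (R2) one step at a time.

The next lemma sets the speeds of the clocks. Its proof is in the Appendix.

**Lemma 2.1** *Let $U\subseteq\mathbb R^m$ be a nonzero subspace, and let $e_1,\dots,e_m\ge0$ have sum at most $\dim U$. In polynomial time we can find $\rho\in(0,1]^m$ with $\max_i\rho_i=1$ such that the following holds. If $D=\operatorname{diag}(\rho)$ and $\Pi$ is the orthogonal projection onto $D^{-1/2}U$, then every $i$ with $\rho_i>1/(2m)$ has $\Pi_{ii}>e_i/4$.*

### 2.2 The algorithm ClockWalk

ClockWalk takes a point $x\in Q$, a $K$-bounded rule, and a parameter $0<h\le1/(24n)$. All $m$ clocks start at zero. While $x$ is not a vertex, it performs one of two steps.

**Free step:** *$W(x)$ contains some $r\ne0$ with $Ar=0$.* Scale $r$ to its largest multiple with $x\pm r\in Q$. Move to $x+r$ or $x-r$ with equal probability.

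**Gaussian step:** *$A$ is injective on $W(x)$.* Apply Lemma 2.1 to $U=AW(x)$ and the weights $e_i(x)$, and put $s=h\rho$. Draw
$$z\sim\mathcal N(0,\operatorname{diag}(s)),\qquad\text{and set}\qquad y=D^{1/2}\Pi D^{-1/2}z\in U. \tag{1}$$
Let $r\in W(x)$ satisfy $Ar=y$. Let $\lambda$ be the largest number in $(0,1]$ with $x\pm\lambda r\in Q$. Move to $x+\lambda r$, and advance clock $i$ by $s_i$ for each $i$. We call the step *short* if $\lambda<1$.

Replacing $z$ by $-z$ negates $r$ and leaves $\lambda$ unchanged. Thus every step is symmetric, given the past.

Let $X$ be the final vertex and $\tau_i$ the final reading of clock $i$. With $x$ denoting the starting point, and with sums taken over the Gaussian steps,
$$A(X-x)=\sum y-\Delta,\qquad\text{where }\Delta=\sum(1-\lambda)y. \tag{2}$$

**Lemma 2.2** *(i) In expectation, there are at most $2n$ free or short steps and at most $17Km/h$ Gaussian steps. Also, $\mathbf E[X]=x$. (ii) For every row $i$ and integer $\ell\ge0$, $\Pr[\tau_i>53K\ell]\le2^{-\ell}$. (iii) $\mathbf E\|\Delta\|_2\le(102Knm^3h)^{1/4}$.*

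**Proof:** The dimension $f$ never increases. In a free or short step, one of two equally likely opposite moves reaches a smaller face. Hence the expected number of such steps is at most $2n$.

Define $\Phi_i=16\phi_i+24hf$, which lies in $[0,17K]$. By symmetry and (R2), neither of its terms increases in expectation in any step. We claim that in a Gaussian step with $\rho_i>1/(2m)$, $\Phi_i$ decreases by at least $s_i$ in expectation, given the past.

For such a row $\Pi_{ii}>e_i/4$, so $e_i>0$ by (R1). The coordinate $y_i$ is a centered Gaussian with variance
$$\sigma^2=s_i\Pi_{ii}>s_ie_i/4.$$
Let $q$ be the conditional probability that the step is short.

**Case I:** $q>1/12$. Then $f$ decreases by at least $1/24$ in expectation, and so $\Phi_i$ decreases by at least $h\ge s_i$.

**Case II:** $q\le1/12$. By Cauchy–Schwarz, $\mathbf E[y_i^2\mathbf 1_{\rm short}]\le\sqrt{3\sigma^4q}\le\sigma^2/2$. Hence $\mathbf E[(\lambda y_i)^2]\ge\sigma^2/2$. By symmetry and (R2), $\phi_i$ decreases in expectation by at least $\sigma^2/(4e_i)\ge s_i/16$. This proves the claim.

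Some row has $\rho_i=1$, so $\sum_l\Phi_l$ decreases by at least $h$ in expectation in every Gaussian step. This bounds the expected number of Gaussian steps by $17Km/h$. The walk thus ends with probability one. It is a bounded martingale, so $\mathbf E[X]=x$, and (i) follows.

For (ii), consider
$$\Psi_i=\Phi_i+\frac1{2m}\sum_l\Phi_l\in[0,26K].$$
It decreases by at least $s_i$ in expectation in *every* Gaussian step: the first term ensures this if $\rho_i>1/(2m)$, and the second does otherwise. So from any point of the run, the expected further advance of clock $i$ is at most $26K$. By Markov's inequality, the further advance exceeds $52K$ with probability at most $1/2$. When the clock first exceeds $53K\ell$, it reads at most $53K\ell+K$. Part (ii) follows by induction on $\ell$.

For (iii), the terms of $\Delta$ are martingale differences that vanish unless the step is short. In each Gaussian step, conditionally on the past, $\mathbf E\|y\|_2^4\le3(\mathbf E\|y\|_2^2)^2\le3m^2h^2$. By Cauchy–Schwarz and (i),
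$$\mathbf E\|\Delta\|_2^2\le\mathbf E\sum\mathbf 1_{\rm short}\|y\|_2^2\le(2n)^{1/2}\Big(3m^2h^2\cdot\frac{17Km}{h}\Big)^{1/2}=(102Knm^3h)^{1/2}.$$
Jensen's inequality completes the proof. □

## 3 Coupling the Executions

We now change only the way ClockWalk obtains the vectors $z$. An execution receives a register $R\in\mathbb R^m$ and a number $V>0$, and initializes $u=R$ and $v=(V,\dots,V)$. The vector $u$ is the part of the register that has not yet been drawn, and $v$ lists its variances.

In a Gaussian step with $s_i\le v_i$ for all $i$, take fresh independent standard Gaussians $g_i$, and set
$$z_i=\frac{s_i}{v_i}u_i+\sqrt{s_i\Big(1-\frac{s_i}{v_i}\Big)}\;g_i. \tag{3}$$
Compute $y$ from $z$ as in (1), make the move, and update
$$u\leftarrow u-z,\qquad v\leftarrow v-s,\qquad R\leftarrow R-2y. \tag{4}$$
We call this a *coupled* step.

If some Gaussian step has $s_i>v_i$, the execution *overflows*. From that step on, it draws $z$ afresh and leaves $u$, $v$ and $R$ unchanged. Overflow occurs exactly when some $\tau_i$ exceeds $V$.

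**Lemma 3.1** *Suppose that initially $R\sim\mathcal N(0,VI)$, independently of the fresh random choices. Then (i) the walk has the same distribution as in Section 2, and (ii) the final register has distribution $\mathcal N(0,VI)$.*

**Proof:** Let $\mathcal H_a$ consist of the vectors $z$ and the free-step signs of the first $a$ steps. It does not include the initial register or the $g_i$. We regard all quantities as constant after termination. Note that $\mathcal H_a$ determines $x$, $v$, and the type and parameters of the next step.

We show by induction that after $a$ steps,
$$u\sim\mathcal N(0,\operatorname{diag}(v))\quad\text{conditionally on }\mathcal H_a. \tag{5}$$
This holds for $a=0$. It is preserved by steps that use only fresh randomness. In a coupled step, given $\mathcal H_a$, the pairs $(u_i,z_i)$ are centered, jointly Gaussian, and independent over $i$. By (3), $\operatorname{Var}(z_i)=\operatorname{Cov}(z_i,u_i)=s_i$. So $z$ and $u-z$ are conditionally independent, with covariances $\operatorname{diag}(s)$ and $\operatorname{diag}(v-s)$. This proves (5). It also shows that $z$ has the conditional distribution prescribed in (1), which gives (i).

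For (ii), let $w$ be the sum of $z-2y$ over the coupled steps so far. By (4), $R=u+w$ at all times. For $\theta\in\mathbb R^m$, (5) gives
$$M_a:=\mathbf E\big[e^{\mathrm i\langle\theta,R\rangle}\mid\mathcal H_a\big]=\exp\Big(\mathrm i\langle\theta,w\rangle-\frac12\sum_i\theta_i^2v_i\Big),$$
where $R$, $w$ and $v$ are taken after $a$ steps. In a coupled step,
$$z-2y=D^{1/2}(I-2\Pi)D^{-1/2}z.$$
Given $\mathcal H_a$, we have $D^{-1/2}z\sim\mathcal N(0,hI)$, and $I-2\Pi$ is a fixed orthogonal matrix. Hence $z-2y\sim\mathcal N(0,\operatorname{diag}(s))$. Its characteristic function $\exp(-\frac12\sum_i\theta_i^2s_i)$ exactly offsets the decrease of $v$, so $M_a$ is a martingale.

Thus $\mathbf E[M_a]=\exp(-V\|\theta\|_2^2/2)$, and $R\sim\mathcal N(0,VI)$ after every fixed number of steps. The walk terminates with probability one, so (ii) follows on letting $a\to\infty$. □

**The algorithm Telescope.** Let instance $k$ have $n_k$ variables. Put $V_0=0$, and for $k\ge1$ put
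$$\eta_k=\frac{\eta}{8k^2},\qquad V_k=53K\Big\lceil\log_2\frac m{\eta_k}\Big\rceil,\qquad h_k=\frac{\eta_k^4}{102Kn_km^3}.$$
Start with $R=0$. When instance $k$ arrives, add an independent $\mathcal N(0,(V_k-V_{k-1})I)$ vector to $R$. Then run ClockWalk with parameter $h_k$, drawing from the register with $V=V_k$. Apart from the counter $k$, only the $m$ numbers in $R$ pass from one execution to the next.

**Theorem 3.2** *Let $(Q_k,A_k,x_k)$ be an oblivious sequence in which every $A_k$ has $m$ rows and every instance has a $K$-bounded rule. Then Telescope has the following properties.*

1. *Execution $k$ is distributed as a stand-alone run of ClockWalk with parameter $h_k$. In particular, $\mathbf E[X_k]=x_k$, and the expected number of steps is polynomial in $n_k$, $m$, $K$, $k$ and $1/\eta$.*
2. *There are random vectors $G_N$ and $G'_N$, each with distribution $\mathcal N(0,V_NI)$, such that with probability at least $1-\eta/2$,*
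$$\Big\|S_N-\tfrac12(G_N-G'_N)\Big\|_2\le1\quad\text{for all }N.$$
3. *Fix any $M$ unit vectors $c\in\mathbb R^m$. With probability at least $1-\eta$, $|\langle c,S_N\rangle|=O(\sqrt K\log(mMN/\eta))$ for all these $c$ and all $N$.*

*In particular, with probability at least $1-\eta$, $\|S_N\|_\infty=O(\sqrt K\log(mN/\eta))$ for all $N$.*

**Proof:** The instances do not depend on the register. So by induction and Lemma 3.1, $R\sim\mathcal N(0,V_kI)$ at the start and at the end of execution $k$. Lemmas 3.1(i) and 2.2(i) give claim 1.

Let $G_N$ be the sum of the first $N$ vectors added to the register, and let $G'_N$ be the register after execution $N$. Both have distribution $\mathcal N(0,V_NI)$. If no execution overflows, (2) and (4) give
$$S_N=\tfrac12(G_N-G'_N)-\sum_{k\le N}\Delta_k.$$
By Lemma 2.2, execution $k$ overflows with probability at most $\eta_k$, and $\mathbf E\|\Delta_k\|_2\le\eta_k$. Since $\sum_k\eta_k<\eta/4$, claim 2 follows from a union bound and Markov's inequality for $\sum_k\|\Delta_k\|_2$.

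Finally, let $b_N=\sqrt{2V_N\ln(2M/\eta_N)}$. Each of $|\langle c,G_N\rangle|$ and $|\langle c,G'_N\rangle|$ exceeds $b_N$ with probability at most $\eta_N/M$. Over all $c$ and $N$, these probabilities sum to less than $\eta/2$. With claim 2, we get $|\langle c,S_N\rangle|\le b_N+1$, which is claim 3. The last assertion takes the $m$ coordinate vectors as the vectors $c$. □

## 4 Makespan, Column-Sparse Systems, and Bounded-Degree Bases

Let $Q$ be the base polytope of a matroid, and let $A$ be non-negative with column sums at most 1. For $x\in Q$, write $F=\{j:0<x_j<1\}$.

We use the standard fact that the rank constraints tight at $x$ are spanned by those of a chain of sets ending in the ground set [17]. Intersect the successive differences of this chain with $F$, and discard the empty sets. We get a partition $\mathcal B$ of $F$ in which each $\sum_{j\in B}x_j$ is a positive integer. The space $L(x)$ consists of the vectors supported on $F$ that sum to zero on each $B\in\mathcal B$. Therefore
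$$f(x)=|F|-|\mathcal B|\ge\sum_{j\in F}(1-x_j). \tag{6}$$
Given an independence oracle, both $\mathcal B$ and the step lengths of ClockWalk can be computed in polynomial time [17, 16].

Define the *headroom* of row $i$ by
$$H_i(x)=\sum_{j:\,x_j>0}A_{ij}(1-x_j).$$
Borrowing a term from [13], call row $i$ *protected* at $x$ if $H_i(x)\ge1$. Our rule is
$$W(x)=\{r\in L(x):(Ar)_i=0\text{ for all protected }i\}.$$
Its weights are $e_i(x)=0$ for protected rows and $e_i(x)=H_i(x)$ for the others. A row may become protected again after being unprotected.

**Lemma 4.1** *This rule is 2-bounded. Every run of ClockWalk under it, from $x$ to $X$, satisfies $(AX)_i<(Ax)_i+1$ for all $i$.*

**Proof:** Suppose that $P$ rows are protected at a non-vertex $x$. By (6),
$$P+\sum_ie_i(x)\le\sum_iH_i(x)\le\sum_{j\in F}(1-x_j)\le f(x). \tag{7}$$
So $\dim W(x)\ge f(x)-P\ge\sum_ie_i(x)$. A row of weight zero is either protected or zero on $F$. This proves (R1).

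We must also check that $W(x)\ne\{0\}$ when $P=f(x)$. In this case (7) holds with equality throughout. So each column in $F$ sums to 1, and the unprotected rows vanish on $F$. The protected rows then add up to the all-ones vector on $F$, which is orthogonal to $L(x)$. Their $f(x)$ constraints are thus dependent on $L(x)$, and $W(x)\neq\{0\}$.

For (R2), define $\psi(0)=0$, $\psi(H)=H+H\ln(2/H)$ for $0<H\le2$, and $\psi(H)=2$ for $H\ge2$. This function is non-decreasing with values in $[0,2]$. Take $\phi_i(x)=\psi(H_i(x))$.

Let $r\in W(x)$ with $x\pm r\in Q$, and write $H=H_i(x)$ and $d=(Ar)_i$. The supports of $x\pm r$ lie within that of $x$, so
$$0\le H_i(x\pm r)\le H\mp d.$$
If $e_i(x)=0$, then $d=0$, and (R2) follows from the monotonicity of $\psi$. Otherwise $|d|\le H<1$. With $a=d/H$,
$$\psi(H+d)+\psi(H-d)-2\psi(H)=-H\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big]\le-Ha^2=-\frac{d^2}{H}.$$
Monotonicity again gives (R2).

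Finally, row $i$ keeps its initial value until the first point $x'$ of the run with $H_i(x')<1$. Such a point exists, since $H_i(X)=0$. The support never grows, so
$$(AX)_i\le(Ax')_i+H_i(x')<(Ax)_i+1.\qquad\square$$

Dividing the matrices by $t$ and applying Theorem 3.2 with $K=2$, we obtain our main theorem.

**Theorem 4.2** *Consider an oblivious sequence in which $x_k$ lies in the base polytope of a matroid, and $A_k$ is a non-negative matrix with $m$ rows and column sums at most $t>0$. The matroids and their ground sets may vary with $k$. There is an online algorithm that outputs bases $X_k$ such that:*

1. *with probability one, $(A_kX_k)_i<(A_kx_k)_i+t$ for all $i$ and $k$;*
2. *$\mathbf E[X_k]=x_k$ for all $k$; and*
3. *with probability at least $1-\eta$, $\|S_N\|_\infty=O(t\log(mN/\eta))$ for all $N$.*

*Execution $k$ takes expected time polynomial in the size of its instance, $k$ and $1/\eta$.*

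As in [13], let $\overline Z_i(N)$ be the average, over the first $N$ instances, of the load of machine $i$ divided by the optimal makespan of the instance. We assume these optima are positive.

**Corollary 4.3** *The following can be achieved online for oblivious sequences. In each case the bound for an individual execution holds with probability one, and the cumulative bound holds for all $N$ with probability at least $1-\eta$.*

**(a)** *On $m$ unrelated machines, every schedule is a 2-approximation for makespan, and $\overline Z_i(N)\le1+O(\log(mN/\eta)/N)$ for all $i$. Thus, for $0<\epsilon\le1$ and an absolute constant $C$, we have $\overline Z_i(N)\le1+\epsilon$ whenever $N\ge C\epsilon^{-1}\log(m/(\epsilon\eta))$.*

**(b)** *Let the $x_k$ be real vectors and the $A_k$ real matrices with $m$ rows. Suppose that in every column, the positive entries sum to at most $t>0$ and the negative entries to at least $-t$. Every coordinate is rounded to its floor or ceiling, $(A_kX_k)_i<(A_kx_k)_i+t$, and $\|S_N\|_\infty=O(t\log(mN/\eta))$.*

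**(c)** *Let the $x_k$ be fractional spanning trees of graphs on a common set of $m$ vertices, satisfying integer upper bounds on the degrees. Every tree exceeds each of its degree bounds by at most one. The total degree of each vertex in the first $N$ trees is within $O(\log(mN/\eta))$ of its total fractional degree.*

**Proof:** For (a), let $T_k$ be the least integer for which instance $k$ has a fractional assignment $x_k$ with loads at most $T_k$, using only pairs with $p_{i,j}\le T_k$. Then $T_k$ is at most the optimal makespan. The assignments that use these pairs are the bases of a partition matroid. Give the pair $(i,j)$ the column with the single entry $p_{i,j}/T_k$ in row $i$, and apply Theorem 4.2 with $t=1$. Each load is less than $2T_k$, and $\overline Z_i(N)\le1+(S_N)_i/N$.

For (b), subtract integer parts, and write $A=A^+-A^-$ for the positive and negative parts of a matrix. Replace variable $j$ by two elements, exactly one of which is to be chosen. They have values $x_j$ and $1-x_j$, and their columns are the $j$th columns of $A^+$ and $A^-$. Since $A^+x+A^-(\mathbf 1-x)=Ax+A^-\mathbf 1$, the two systems have the same rounding errors.

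For (c), use the graphic matroid and the vertex-edge incidence matrix, with $t=2$. An integer degree that exceeds an integer bound by less than 2 exceeds it by at most 1. □

## 5 Iterated Rounding with Slack

Theorem 4.2 controls the rows of $A_k$. With some slack, we can control the variables themselves.

Let $Q\subseteq[0,1]^n$ have integral vertices, and let $0<\delta\le1$. Following [4], a *scheme with slack $\delta$* supplies, at each non-vertex $x$, a subspace $W(x)\subseteq L(x)$ of dimension at least $\delta|F|$. Here $F$ is again the set of fractional coordinates. The *guarantees* of the scheme are the properties shared by all vertices reached from the starting point through moves in these subspaces.

**Theorem 5.1** *Consider an oblivious sequence of instances on the same $n$ variables, each having a scheme with slack $\delta$. They can be rounded online so that every $X_k$ satisfies the guarantees of its scheme and $\mathbf E[X_k]=x_k$. Moreover, for any $M$ fixed vectors $c\in\mathbb R^n$, which the algorithm need not know, with probability at least $1-\eta$,*
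$$\Big|\sum_{k\le N}\langle c,X_k-x_k\rangle\Big|=O\Big(\frac{\|c\|_2}{\sqrt\delta}\log\frac{nMN}{\eta}\Big)\quad\text{for all these }c\text{ and all }N. \tag{8}$$

**Proof:** Take $A=I$. Set $e_j(x)=\delta$ for $j\in F$ and $e_j(x)=0$ otherwise, so that (R1) holds. The functions $\phi_j(x)=x_j(1-x_j)/(2\delta)$ satisfy (R2) with equality. Now apply Theorem 3.2 with $K=1/\delta$. □

**Corollary 5.2** *Suppose the matroids in Theorem 4.2 share a ground set of size $n$, and let $0<\delta\le1$. Then we can obtain (8) and $\mathbf E[X_k]=x_k$, while ensuring $(A_kX_k)_i<(A_kx_k)_i+(1+\delta)t$ for all $i$ and $k$.*

**Proof:** Scale so that $t=1$, and protect only the rows with $H_i(x)\ge1+\delta$. By (7), there are at most $f(x)/(1+\delta)$ of them. Each set in $\mathcal B$ has at least two elements, so $f(x)\ge|F|/2$. Hence
$$\dim W(x)\ge\frac{\delta f(x)}{1+\delta}\ge\frac{\delta|F|}4,$$
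and Theorem 5.1 applies with slack $\delta/4$. The bound on each row follows as in the last paragraph of the proof of Lemma 4.1. □

For example, suppose the same jobs recur with arbitrarily changing processing times. Every schedule can then be a $(2+\delta)$-approximation, while with high probability the number of times job $j$ runs on machine $i$ stays within $O(\delta^{-1/2})$ times a logarithm of its fractional total, for all $i$ and $j$.

## 6 Limits on the Rate of Convergence

In this section, $S_N$ is the vector of cumulative loads minus cumulative fractional loads. Each instance is scaled so that its fractional loads, and the processing times used by its fractional assignment, are at most 1. The lower bounds concern this benchmark. They do not apply to the integral optimum, which an algorithm with unlimited time could attain in every execution.

We first explain why a different rounding rule was needed.

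**Proposition 6.1** *Let $m\ge4$ be a power of two. There is a fixed sequence of instances on which, however the executions of SchedRound or of the Shmoys–Tardos rounding are coupled, $\max_i(S_N)_i\ge\sqrt N/4$ for all $N\le m/2$.*

**Proof:** Let $a_1,\dots,a_{m/2}$ be the rows of a Hadamard matrix of order $m/2$, and put $d_k=(a_k,-a_k)/4$. In instance $k$, machine $i$ holds half of job $i$ and half of job $i+1$, with indices taken modulo $m$. Its processing times for these jobs are $3/4+(d_k)_i$ and $3/4-(d_k)_i$.

Both algorithms give each machine exactly one of its two jobs; see [13, Lemma 2.1] and [18]. The cycle has only two perfect matchings, so the error is $\pm d_k$. By orthogonality, $\|S_N\|_2^2=Nm/16$. The coordinates of $S_N$ come in opposite pairs, which gives the claim. □

The next theorem adapts Spencer's orthogonal adversary [20], using an offset to obtain positive processing times and a positive excess. Its second part uses the guessing argument of [2, 12].

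**Theorem 6.2** *The following hold for every online algorithm on two machines, with instances whose optimal fractional makespan is 1.*

**(a)** *An adversary that sees the earlier schedules can force $\max_i(S_N)_i=\Omega(\sqrt N)$.*

**(b)** *There is an oblivious sequence of $N$ instances on which, with probability $1-o(1)$, some machine has excess $\Omega(\sqrt{\log N})$ over some interval of executions. In particular, $\max_{k\le N}\|S_k\|_\infty=\Omega(\sqrt{\log N})$.*

**Proof:** We use instances with one job split equally between the machines, with processing times $p_1,p_2\in(0,1]$. Machine $i$ also has a job of size $1-p_i/2$ that cannot run elsewhere. Both fractional loads equal 1, which is optimal, and the error is $\pm(p_1,-p_2)/2$.

For (a), assume $N\ge8$, let $B=\lfloor\sqrt{N/8}\rfloor$, and let $w$ be the current cumulative error plus $(B,B)$. While both coordinates of $w$ are positive, present
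$$(p_1,p_2)=(w_2,w_1)/\max(w_1,w_2).$$
The error is orthogonal to $w$, so $\|w\|_2^2$ grows by at least $1/4$. Stop after $8B^2$ executions, or as soon as a coordinate is non-positive.

If both coordinates are still positive, then $\|w\|_2^2\ge4B^2$. Otherwise one coordinate lies in $(-1/2,0]$, the other is positive, and $\|w\|_2^2\ge2B^2+1/4$. Either way, some coordinate of $w$ is at least $\sqrt2B$, and that machine has excess at least $(\sqrt2-1)B$. Fill the remaining executions with one immovable unit job per machine.

For (b), divide the sequence into blocks of length $\ell=\lfloor\frac12\log_2N\rfloor$. Generate each block by running the adversary of (a), with horizon $\ell$, against independent uniformly random answers. Each simulated answer is independent of everything the algorithm has seen when it gives the corresponding real answer. So, given the earlier blocks, all answers in a block agree with probability at least $2^{-\ell}\ge N^{-1/2}$. A block in which they agree has excess $\Omega(\sqrt\ell)$.

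The probability that no block agrees is at most $\exp(-\lfloor N/\ell\rfloor/\sqrt N)=o(1)$. By averaging, some fixed sequence has the required property. □

If each makespan may be 3 rather than 2, the order in (b) can be attained. This uses the pseudoforest structure of the scheduling problem to reduce it to online vector balancing. The proof is in the Appendix.

**Theorem 6.3** *For oblivious sequences on $m$ unrelated machines, there is a polynomial-time online algorithm whose schedules all have makespan at most 3, and for which*
$$\Pr[|(S_N)_i|>b+1]\le2e^{-b^2/96}$$
*for all $i$, $N$ and $b>0$. Hence, with probability at least $1-\eta$, $\|S_N\|_\infty=O(\sqrt{\log(mN/\eta)})$ for all $N$.*

## 7 Conclusions

For oblivious inputs, the additive guarantees studied here are compatible with logarithmic cumulative error. Fairness is therefore approached at rate nearly $1/N$. The main open question is whether the bound $O(\sqrt{\log(mN)})$ of Theorem 6.3 holds with factor 2, or more generally in Theorem 4.2. For signing single vectors, Aden-Ali [1] obtains the corresponding improvement by coupling three registers. We do not know how to do this when each direction depends on the earlier steps of the same execution. It would also be useful to have a fast combinatorial version of Telescope for makespan.

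## References

[1] Aden-Ali, I. Optimal online discrepancy minimization in linear time. arXiv:2607.04388 (2026).

[2] Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L. J., and Waarts, O. Fairness in scheduling. *J. Algorithms 29* (1998), 306–357.

[3] Alweiss, R., Liu, Y. P., and Sawhney, M. Discrepancy minimization via a self-balancing walk. In *Proc. ACM Symposium on Theory of Computing* (2021), pp. 14–20.

[4] Bansal, N. On a generalization of iterated and randomized rounding. In *Proc. ACM Symposium on Theory of Computing* (2019). arXiv:1811.01597.

[5] Bansal, N., Khandekar, R., and Nagarajan, V. Additive guarantees for degree-bounded directed network design. *SIAM J. on Computing 39* (2009), 1413–1431.

[6] Bansal, N., Prabhu, M., Singla, S., and Sundaram, S. M. The cube-root phenomenon in online carpooling. arXiv:2609.21348 (2026).

[7] Bansal, N., Rohwedder, L., and Svensson, O. Flow time scheduling and prefix Beck-Fiala. In *Proc. ACM Symposium on Theory of Computing* (2022). arXiv:2202.02217.

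[8] Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. In *Proc. Innovations in Theoretical Computer Science* (2015).

[9] Eldan, R., and Lehec, J. Bounding the norm of a log-concave vector via thin-shell estimates. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116 (2014).

[10] Karp, R. M., Leighton, F. T., Rivest, R. L., Thompson, C. D., Vazirani, U. V., and Vazirani, V. V. Global wire routing in two-dimensional arrays. *Algorithmica 2* (1987), 113–129.

[11] Király, T., Lau, L. C., and Singh, M. Degree bounded matroids and submodular flows. *Combinatorica 32* (2012), 703–720.

[12] Kulkarni, J., Reis, V., and Rothvoss, T. Optimal online discrepancy minimization. In *Proc. ACM Symposium on Theory of Computing* (2024), pp. 1832–1840.

[13] Kumar, V. S. A., Marathe, M. V., Parthasarathy, S., and Srinivasan, A. A unified approach to scheduling on unrelated parallel machines. *Journal of the ACM 56*, 5 (2009), Article 28.

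[14] Lenstra, J. K., Shmoys, D. B., and Tardos, É. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming 46* (1990), 259–271.

[15] Liu, Y. P., Sah, A., and Sawhney, M. A Gaussian fixed point random walk. In *Proc. Innovations in Theoretical Computer Science* (2022), pp. 101:1–101:10.

[16] Nagano, K. A strongly polynomial algorithm for line search in submodular polyhedra. *Discrete Optimization 4* (2007), 349–359.

[17] Schrijver, A. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[18] Shmoys, D. B., and Tardos, É. An approximation algorithm for the generalized assignment problem. *Mathematical Programming 62* (1993), 461–474.

[19] Singh, M., and Lau, L. C. Approximating minimum bounded degree spanning trees to within one of optimal. *Journal of the ACM 62*, 1 (2015).

[20] Spencer, J. Balancing games. *J. Combinatorial Theory, Series B 23* (1977), 68–74.

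## Appendix

## A Deferred Proofs

**Proof: (For Lemma 2.1)** Start with $\rho=\mathbf 1$. While some $i$ has $\rho_i>1/(2m)$ and $\Pi_{ii}\le e_i/4$, halve $\rho_i$ and recompute $\Pi$. There are at most $m\lceil\log_22m\rceil$ halvings. It remains to show that some index is never halved. We have
$$\Pi_{ii}=\max_{y\in U\setminus\{0\}}\frac{y_i^2/\rho_i}{\sum_ly_l^2/\rho_l}.$$
So halving $\rho_i$ at most doubles $\Pi_{ii}$, and increases no other diagonal entry. An index that is ever halved therefore ends with $\Pi_{ii}\le e_i/2$. If all indices were halved, we would have $\dim U=\sum_i\Pi_{ii}\le\frac12\dim U$, a contradiction. □

**Proof: (For Theorem 6.3)** We round one binary digit at a time, as in [7], and use the following result of Aden-Ali [1, Theorem 1]. There is a linear-time online algorithm that signs any fixed sequence of vectors of length at most 1 so that every prefix sum is a sum of three, possibly dependent, standard Gaussian vectors. By Hölder's inequality, each coordinate $Y$ of a prefix sum satisfies $\mathbf E[e^{\theta Y}]\le e^{9\theta^2/2}$. We keep an independent copy of this algorithm for each digit $\ell\ge1$.

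In execution $k$, first move deterministically to a vertex of the polytope of fractional assignments with the given loads and with support inside the given support. Each component of the graph of fractional pairs then has no more edges than nodes [14]. We can therefore map each edge injectively to one of its endpoints. Call an edge *special* if it is mapped to its machine, and *ordinary* otherwise. Each machine has at most one special edge, and each job has at most one ordinary edge. Sort each machine's ordinary edges by non-increasing processing time.

Let $\ell_k=\lceil2\log_2k\rceil+2$. By integrality of network flows, we can deterministically round all entries to adjacent multiples of $2^{-\ell_k}$ so that job sums are preserved, and each prefix sum of a machine's ordinary edges changes by at most $2^{-\ell_k}$. By summation by parts, each load changes by at most $2\cdot2^{-\ell_k}$. Over all executions, these changes total less than 1.

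Now take $\ell=\ell_k,\dots,1$ in turn. All entries are multiples of $2^{-\ell}$, and we call an edge *odd* if its entry is an odd multiple. Each job has an even number of odd edges; pair them in any fixed way. On each machine, pair the odd ordinary edges consecutively in sorted order, possibly leaving the last one unpaired.

A pair at a job contains at most one ordinary edge. The pairings therefore link the odd edges into chains of two or four edges. Sign each chain alternately. The resulting vector of load changes has length at most 4, and we feed one quarter of it to copy $\ell$. We then add $2^{-\ell}$ times the signed chain to the assignment, or subtract it, according to the sign returned.

This preserves job sums and makes all entries multiples of $2^{-\ell+1}$ in $[0,1]$. On each machine, the special edge changes the load by at most $2^{-\ell}$. The ordinary edges together also change it by at most $2^{-\ell}$, since their differences telescope. The total increase in one execution is thus at most
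$$2\cdot2^{-\ell_k}+2\sum_{\ell=1}^{\ell_k}2^{-\ell}=2,$$
and the makespan is at most 3.

The inputs of copy $\ell$ depend only on the instances and on the copies with larger indices. Conditionally on those copies, its contribution $Y_\ell$ to $(S_N)_i$ satisfies $\mathbf E[e^{\theta Y_\ell}]\le\exp(72\cdot4^{-\ell}\theta^2)$. Taking conditional expectations for $\ell=1,2,\dots$ in turn gives
$$\mathbf E\Big[\exp\Big(\theta\sum_\ell Y_\ell\Big)\Big]\le e^{24\theta^2}.$$
Markov's inequality yields the stated tail bound. A union bound over $i$ and $N$, with failure probability $\eta/(2mN^2)$ for each pair, gives the last assertion. □
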